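\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,tcolorbox,hyperref}
\tcbset{colback=white}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CD}{\mathtt{CD}}
\newcommand{\Mis}{\mathtt{M}^\star}
\newcommand{\rec}{\mathsf{rec}}
\newcommand{\walk}[1]{\langle #1\rangle}

\title{Deterministic Online Learning with Arbitrary Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize deterministic online learnability in every feedback model with finitely many actions. In each round the learner sees an instance, picks one of $K$ actions, and observes an arbitrary function of its action and of a hidden outcome. It may never find out whether it erred. Chase and Mehalel solved the case of apple tasting, where the answer is the Littlestone dimension. We show that the general answer is a new parameter, the \emph{confusion dimension}, which concerns $K$ hypotheses at a time.

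The characterization comes with a sharp gap. For every feedback model and every hypothesis class, the optimal deterministic mistake bound over $T$ realizable rounds is either at least $T/K$ for all $T$, or at most $T^{1-1/K}\operatorname{polylog}T$. With $k$ corrupted rounds, the latter bound grows by a factor of $(k+1)^{1/K}$. Every exponent that the gap allows does occur, already for noiseless $K$-armed contextual bandits. The set of possible exponents is therefore exactly $[0,1-1/K]\cup\{1\}$.

We also determine the finite observable feedback models in which randomness enlarges the family of learnable classes.

The main proof cannot proceed by covering the class with few experts. It follows a random walk in the adversary's strategy tree, and bounds the information that the walk reveals about a short conversation between $K$ random hypotheses.
\end{abstract}

\tableofcontents

\section{Introduction}

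Online learning with partial feedback is a game of $T$ rounds. In round $t$, an adversary shows an instance $x_t$ and hides an outcome $y_t$. The learner picks an action $a_t$ out of $K$ possibilities, pays $\ell(a_t,y_t)\in\{0,1\}$, and sees only a signal $\Phi(a_t,y_t)$. The pair $(\Phi,\ell)$ is the \emph{feedback model}. In the realizable case, $y_t=h^\star(x_t)$ for an unknown member $h^\star$ of a known class $\cH$.

If the signal tells the learner whether it erred, deterministic learning is well understood. The learner shrinks its version space after each mistake, and a tree dimension counts how often this can happen \cite{Lit88,DSBS15,RST24}. Often, however, mistakes are silent. A filter does not learn that a discarded message was legitimate. A seller does not learn that the buyer would have paid more. A recommender whose suggestion was ignored does not learn whether another one would have worked. The usual remedy is to explore at random.

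The basic model with silent mistakes is \emph{apple tasting} \cite{HLL00}, in which a binary label is shown only when the learner predicts $1$. Chase and Mehalel \cite{CM24}, confirming a conjecture of \cite{RSRT24}, proved that this model needs no randomness. Every class of Littlestone dimension $d$ has a deterministic learner with $O(\sqrt{dT\log T})$ mistakes.

Their proof replaces the class by polynomially many experts, one of which predicts all the outcomes. This is not possible in general, because a learnable class can have outcomes that are entirely unpredictable. For example, the promise ``arm $1$ is never worse than arm $2$'' tells a bandit learner what to do, while saying little about the rewards. The adversary can use such freedom to hide evidence from a learner whose actions it foresees. So the following question calls for a different method.

\begin{tcolorbox}
\begin{center}
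Given an arbitrary feedback model, which classes can be learned deterministically, and at what rates?
\end{center}
\end{tcolorbox}

We characterize these classes for every model with finitely many actions, and find all possible polynomial rates. No restriction is placed on the sets of instances, outcomes, signals or hypotheses.

\subsection{Main results}

Let $\Mis(\cH,T,k)$ be the optimal number of mistakes of a deterministic learner over $T$ rounds, when the outcomes follow some hypothesis in all but at most $k$ rounds. Let $\Mis(\cH,T)=\Mis(\cH,T,0)$. A class is \emph{deterministically learnable} if $\Mis(\cH,T)=o(T)$. Section~\ref{sec:prelim} has the formal definitions.

\subsubsection{Learnability}

Suppose that an adversary can play $d$ rounds against any deterministic learner, and then exhibit $K$ hypotheses with two properties. All of them are consistent with the signals, and each of the $d$ actions was a mistake according to at least one of them. The \emph{confusion dimension} $\CD(\cH)$ is the largest such $d$.

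\begin{theorem}[Characterization]\label{thm:char}
For every feedback model with $K$ actions and every class $\cH$, the following are equivalent.
\begin{enumerate}
\item $\cH$ is deterministically learnable.
\item $\Mis(\cH,T)<T/K$ for at least one horizon $T$.
\item $\CD(\cH)<\infty$.
\end{enumerate}
\end{theorem}

When mistakes are visible, one hypothesis does the work of all $K$. The confusion dimension then becomes the Littlestone dimension for full-information classification, and the Bandit Littlestone dimension for bandit classification. In apple tasting it is the Littlestone dimension of $\{h\vee h':h,h'\in\cH\}$, which is finite exactly when that of $\cH$ is \cite{ABMS20}. Thus Theorem~\ref{thm:char} contains the characterization of \cite{CM24}.

The theorem also extends to real-valued losses (Corollary~\ref{cor:real}).

\subsubsection{A gap in the possible rates}

The hard implication of Theorem~\ref{thm:char} follows from our main result.

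\begin{theorem}[Upper bound]\label{thm:main}
For every $K\ge2$ there is a constant $C_K$ such that the following holds in every feedback model with $K$ actions. If $d=\CD(\cH)<\infty$, then for all $T\ge2$ and $0\le k\le T$,
\[
\Mis(\cH,T,k)\le (k+1)^{1/K}\,T^{1-1/K}\,\bigl(C_K(d+2)^2\log T\bigr)^{2d+4}.
\]
\end{theorem}

So beating $T/K$ at a single horizon already implies a rate of $T^{1-1/K}\operatorname{polylog}T$. No class has rate $T/\log T$ in any model with finitely many actions, and no class has rate $T^{2/3}$ in any model with two actions. For $K=2$ the bound is $\sqrt{(k+1)T}$ up to logarithmic factors, which matches the lower bound of \cite{CM24} for apple tasting.

The exponent is optimal for every $K$, and there are no further gaps. In the \emph{$K$-armed bandit model}, an outcome is a reward vector $y\in\{0,1\}^K$, action $a$ reveals $y_a$, and $a$ is a mistake if $y_a<\max_b y_b$. The number of mistakes is then the regret.

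\begin{theorem}[All exponents]\label{thm:exponents}
Let $K\ge2$ and $\alpha\in[0,1-1/K]\cup\{1\}$. In the $K$-armed bandit model there is a class $\cH$ with $\Mis(\cH,T)=\Theta(T^\alpha)$. The same class has a randomized learner that makes at most one mistake in expectation.
\end{theorem}

\subsubsection{When randomness helps}

In apple tasting, the same classes are learnable with full information, with randomness, and without it \cite{CM24}. We identify the finite models that behave in this way.

Call a nonempty set $J$ of actions \emph{deceptive} if for every action $a$ there are outcomes $(y_{j,a})_{j\in J}$ such that:
\begin{enumerate}[(i)]
\item all of them give the same signal under $a$;
\item each $j\in J$ is a correct action for $y_{j,a}$;
\item $a$ is a mistake for at least one of them.
\end{enumerate}
Call a model \emph{observable} if every two distinct outcomes give different signals under some action.

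\begin{theorem}[Dichotomy of feedback models]\label{thm:dichotomy}
Consider a feedback model with finitely many actions and outcomes.
\begin{enumerate}
\item If there is no deceptive set, then full-information, randomized and deterministic learnability coincide for all classes. Every learnable class has $\Mis(\cH,T)=O(\sqrt{T\log T})$.
\item If there is a deceptive set and the model is observable, then some class has a randomized learner with $O(\sqrt{T\log T})$ expected mistakes, while $\Mis(\cH,T)\ge T/K$ for all $T$.
\end{enumerate}
The implied constants depend on the model and the class.
\end{theorem}

The first item covers all models with visible mistakes. It also covers all observable classification models, in which the outcome is a label and the only correct action is that label.

\subsection{Additional related work}

Our feed models are the games of partial monitoring. Their classification in \cite{BFPRS14}, like that of feedback graphs in \cite{ACDK15}, concerns randomized learners competing with a fixed action. Class-by-class characterizations have been proved for one model at a time. Besides the works above, recent examples include self-directed apple tasting \cite{DPR26} and learning from one of several valid labels \cite{SFLT26}. We are not aware of an earlier characterization, or gap theorem, for general feedback.

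The cost of determinism in bandit classification is studied in \cite{FHMM24}. Deterministic and randomized learnability are known to differ for set-valued feedback with infinitely many labels \cite{RST24}, and for bandits with adversarial confounding \cite{KWS18}. Our example for $\alpha=1$ is a variant of the latter phenomenon, and we claim no novelty for it.

Fixing the adversary and charging the learner's loss to a decrease in entropy is an idea from \cite{RV16,LS19}. Those works track the posterior of a single variable with few values. The new issue here is that we must track a nonlinear function of the posterior, which is not a martingale.

\section{Technical overview}

This section outlines the proof of Theorem~\ref{thm:main}, with $k=0$ for simplicity.

\subsection{Technical overview: what the dimension provides}

Finite confusion dimension gives an analogue of Littlestone's standard optimal algorithm for $K$-tuples of hypotheses. It recommends actions, and it updates whenever a recommendation is followed and is a mistake for a member of the tuple. It updates at most $d$ times.

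The learner cannot run this algorithm, since it does not see when to update. Moreover, different tuples lead to different recommendations, and the signals may never rule out any of them.

\subsection{Technical overview: a walk against a fixed adversary}

We fix an optimal adversary. It is a $K$-ary tree with a \emph{witness} hypothesis at each leaf, and we need to find a branch on which the witness shows few mistakes.

We define a random walk in this tree, working up from the leaves. If some action is a mistake for the eventual witness with probability at most $\eta$, the walk takes it. Otherwise the node is \emph{contested}, and the walk picks a uniform action. The walk is only a tool of analysis, and the learner remains deterministic.

At a contested node, draw $K$ independent copies of the eventual witness. They can work out their recommendation by exchanging $O(Kd)$ messages of $O(\log T)$ bits, each naming a past round. We show that one of two things happens. Either the next step of the walk noticeably changes the distribution of this conversation, or an update is likely. It remains to show that neither can happen often.

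\subsection{Technical overview: one message at a time}

The law $q$ of the witness is a martingale along the walk. The law of the conversation is not, because it has degree $K$ in $q$. Its entropy can be replenished, and so can the number of remaining updates.

The key observation is that all of this drift comes from products of changes in \emph{different} speakers. Consider the first $j$ messages. Each such product involves someone other than the last speaker, and so involves a change that is already visible in the first $j-1$ messages. By Cauchy--Schwarz, the information revealed about $j$ messages is at most $\operatorname{polylog}T$ times that revealed about $j-1$ messages. The number of messages does not depend on $T$, so the total is polylogarithmic.

\section{Preliminaries}\label{sec:prelim}

\subsection{Learning definitions}

A \emph{feedback model} consists of an action set $A=[K]$ with $K\ge2$, an outcome set $\cY$, a signal set $\Sigma$, and maps $\Phi\colon A\times\cY\to\Sigma$ and $\ell\colon A\times\cY\to\{0,1\}$. Action $a$ is \emph{correct} for $y$ if $\ell(a,y)=0$, and is a \emph{mistake} otherwise. The \emph{full-information} version of the model replaces $\Phi(a,y)$ by $y$.

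A \emph{class} is a nonempty set $\cH\subseteq\cY^{\cX}$, where $\cX$ is a nonempty domain. A hypothesis that only constrains the outcomes can be expressed in this form too: give each instance infinitely many copies, and include all functions that obey the constraint.

A sequence $(x_1,y_1),\dots,(x_T,y_T)$ is \emph{$k$-realizable} if some $h\in\cH$ has $h(x_t)\ne y_t$ for at most $k$ indices. It is \emph{realizable} if this holds with $k=0$. The \emph{record} of round $t$ is the triple $(x_t,a_t,\Phi(a_t,y_t))$. A deterministic learner maps the previous records and $x_t$ to the action $a_t$. We set
\[
\Mis(\cH,T,k)=\min_{\text{learners}}\ \max_{k\text{-realizable sequences}}\ \sum_{t=1}^T\ell(a_t,y_t).
\]
The learner may depend on $T$ and $k$. Restarting it at powers of two removes the dependence on $T$, and preserves all rates stated in this paper.

As in \cite{RSRT24}, a randomized learner is judged by its expected number of mistakes on the worst fixed realizable sequence. Learnability again means $o(T)$ mistakes. Logarithms are natural.

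\subsection{Feedback trees and the confusion dimension}

Let $e=(x,a,\sigma)$ be a record. A hypothesis $h$ \emph{explains} $e$ if $\Phi(a,h(x))=\sigma$, and \emph{blames} $e$ if $\ell(a,h(x))=1$. A tuple in $\cH^K$ \emph{covers} $e$ if all its members explain $e$ and at least one blames $e$. For $V\subseteq\cH^K$, let $V|_e$ be the set of tuples in $V$ that cover $e$.

A \emph{feedback tree} of depth $T$ has as nodes the strings over $A$ of length at most $T$. Each internal node $v$ carries an instance $x_v$. Each edge $v\to va$ carries a signal $\sigma_{v,a}$, and is identified with the record $(x_v,a,\sigma_{v,a})$. A \emph{branch} is a path from the root to a leaf.

\begin{definition}[Confusion dimension]
A set $V\subseteq\cH^K$ \emph{shatters} a feedback tree if for each branch, some tuple in $V$ covers all edges of the branch. Let $\CD(V)$ be the supremum of the depths of the trees shattered by $V$, with $\CD(\emptyset)=-1$. We write $\CD(\cH)$ for $\CD(\cH^K)$.
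\end{definition}

The next lemma is the argument of \cite{Lit88}, applied to tuples.

\begin{lemma}\label{lem:rec}
If $0\le\CD(V)<\infty$, then for every $x\in\cX$ there is an action $a$ such that $\CD(V|_{(x,a,\sigma)})<\CD(V)$ for all signals $\sigma$.
\end{lemma}

\begin{proof}
Otherwise, each $a$ has a signal $\sigma_a$ such that $V|_{(x,a,\sigma_a)}$ shatters a tree of depth $\CD(V)$. Attach these trees to a root labeled $x$, using the signals $\sigma_a$. The result has depth $\CD(V)+1$ and is shattered by $V$, a contradiction.
\end{proof}

We fix one such action and denote it by $\rec(V,x)$.

\section{The upper bound}\label{sec:upper}

This section proves Theorem~\ref{thm:main} and then derives Theorem~\ref{thm:char}. Fix $T$, $k$, and a class with $d=\CD(\cH)<\infty$. The letters $C$ and $c$ denote positive constants that depend only on $K$ and may change from line to line.

\subsection{A random walk in the adversary's tree}

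\begin{lemma}\label{lem:tree}
There is a feedback tree of depth $T$, with a \emph{witness} from $\cH$ at each leaf, that has the following property. Each witness explains all but at most $k$ edges of its branch, and blames at least $\Mis(\cH,T,k)-k$ of them.
\end{lemma}

\begin{proof}
Call a list $F$ of records feasible if some $k$-realizable sequence produces it under the listed actions. If $F$ has length $T$, let $\operatorname{val}(F)$ be the largest number of mistakes that these actions make on such a sequence. For a shorter feasible list, let
\[
\operatorname{val}(F)=\max_x\min_a\max_\sigma\operatorname{val}\bigl(F,(x,a,\sigma)\bigr),
\]
where $\sigma$ ranges over the nonempty set of signals that keep the list feasible. All values lie in $\{0,\dots,T\}$, so the maxima are attained.

A learner that always picks a minimizing action makes at most $\operatorname{val}(\emptyset)$ mistakes. Hence $\operatorname{val}(\emptyset)\ge\Mis(\cH,T,k)$. Choosing maximizing instances and signals gives a tree in which every branch has value at least $\operatorname{val}(\emptyset)$. At each leaf, take a sequence attaining the value. Let the witness be a hypothesis that differs from this sequence in at most $k$ rounds.
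\end{proof}

Fix this tree and a parameter $\eta>0$. Working up from the leaves, we define the steps of a walk, together with a finitely supported distribution $q_v$ on $\cH$ for every node $v$. At a leaf, $q_v$ is concentrated on the witness. At an internal node, put
\[
\epsilon(v,a)=q_{va}\{h: h\text{ blames }v\to va\},\qquad
\kappa(v,a)=q_{va}\{h: h\text{ does not explain }v\to va\}.
\]
There are two cases.
\begin{enumerate}
\item If $\epsilon(v,a)\le\eta$ for some $a$, then $v$ is \emph{quiet}. Fix one such $a$. The walk moves from $v$ to $va$, and $q_v=q_{va}$.
\item Otherwise $v$ is \emph{contested}. The walk moves to a uniformly random child, and $q_v=\frac1K\sum_a q_{va}$.
\end{enumerate}
Thus $q_v$ is the law of the witness reached by the walk started at $v$.

For a function $F(v,a)$ on edges, let $\walk{F}$ be its expected sum over the $T$ edges of the walk started at the root. A function of $v$ alone is viewed as a function on the edges leaving $v$. By Lemma~\ref{lem:tree},
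\begin{equation}\label{eq:walk}
\walk{\kappa}\le k,\qquad \walk{\epsilon}\ge\Mis(\cH,T,k)-k.
\end{equation}
Let $\pi(v)=\prod_a\epsilon(v,a)$ if $v$ is contested, and $\pi(v)=0$ if $v$ is quiet. At a contested node every factor exceeds $\eta$, so $\epsilon(v,a)\le\eta^{1-K}\pi(v)$ for all $a$. Therefore
\begin{equation}\label{eq:reduce}
\Mis(\cH,T,k)\le k+\eta T+\eta^{1-K}\walk{\pi}.
\end{equation}
Our goal is to bound $\walk{\pi}$.

\subsection{The conversation}

Let $v$ be a node of depth $t$. Denote the edges leading to it by $e_s=(x_s,a_s,\sigma_s)$, for $s\in[t]$. Given $(h_1,\dots,h_K)\in\cH^K$, imagine $K$ players, where player $i$ holds $h_i$. Their \emph{conversation at $v$} has phases $0,1,\dots,d+1$. In each phase, players $1,\dots,K$ send one message each, in this order.

\begin{tcolorbox}
\begin{center}\textsc{The conversation at $v$}\end{center}
\textbf{Phase $0$.} Player $i$ announces the last $s\le t$ such that $h_i$ does not explain $e_s$, or $0$ if there is none. Let $s_0$ be the largest announcement, and let $V_0=\cH^K$.

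\medskip
\textbf{Phase $p=1,\dots,d+1$.}
\begin{enumerate}
\item Call $s$ \emph{eligible} if $s_{p-1}<s\le t$ and $a_s=\rec(V_{p-1},x_s)$.
\item Player $i$ announces the first eligible $s$ such that $h_i$ blames $e_s$, or $\infty$ if there is none. Let $s_p$ be the smallest announcement.
\item If $s_p<\infty$, set $V_p=V_{p-1}|_{e_{s_p}}$. Otherwise set $V_p=V_{p-1}$.
\end{enumerate}
\end{tcolorbox}

All players explain every edge after time $s_0$. So the tuple covers $e_{s_p}$ whenever $p\ge1$ and $s_p<\infty$, and hence it belongs to every $V_p$. In particular, all uses of $\rec$ are valid. Each finite $s_p$ with $p\ge1$ lowers the dimension, and once $s_p=\infty$ no round is eligible again. It follows that $s_{d+1}=\infty$. If $v$ is internal, we say that the conversation \emph{recommends} the action $\rec(V_{d+1},x_v)$.

The conversation consists of $D=K(d+2)$ messages from $\{0,\dots,T,\infty\}$. We call its first $j$ messages the \emph{$j$-prefix}. Each message depends only on the speaker's hypothesis and on the earlier messages. As in any communication protocol \cite{KN97}, the tuples that produce a given prefix $\tau$ therefore form a product set
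\[
B_1(\tau)\times\dots\times B_K(\tau).
\]
Here $B_i(\tau)$ consists of the hypotheses for which player $i$ would answer as in $\tau$ at each of its turns. This set changes only when player $i$ speaks, and it equals $\cH$ before the player's first turn.

\begin{lemma}\label{lem:evolve}
Suppose that $h_1,\dots,h_K$ all explain the edge $v\to va$, where $v$ has depth $t$.
\begin{enumerate}
\item Their conversation at $va$ is obtained from their conversation at $v$ by replacing some, possibly none, of the messages $\infty$ by $t+1$.
\item If the conversation at $v$ recommends $a$, and some $h_i$ blames $v\to va$, then at least one message is replaced.
\end{enumerate}
\end{lemma}

\begin{proof}
Phase $0$ is unchanged. Let $p^\star$ be the first phase with $s_{p^\star}=\infty$ at $v$. Suppose that $1\le p\le p^\star$, and that $s_{p-1}$ and $V_{p-1}$ are the same at both nodes. Then the only possible new eligible round in phase $p$ is $t+1$. So finite messages stay the same, and $\infty$ either stays or becomes $t+1$. If $p<p^\star$, it follows that $s_p$ and $V_p$ are unchanged, and the induction continues. At $va$ we have $s_{p^\star}\in\{t+1,\infty\}$, so all messages after phase $p^\star$ are $\infty$ at both nodes. This proves the first item.

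At $v$ we have $V_{d+1}=V_{p^\star-1}$. Under the assumptions of the second item, round $t+1$ is thus eligible in phase $p^\star$ at $va$, and player $i$ announces it.
\end{proof}

\subsection{Progress at contested nodes}

We measure two kinds of progress. The first is a change in the conversation of a fixed tuple. For $j\in[D]$, draw a tuple from the product distribution $q_{va}^{K}$. Let $\delta_j(v,a)$ be the probability that all its members explain $v\to va$, and that its $j$-prefixes at $v$ and at $va$ differ.

The second is a change in the distribution of the tuple. Let $v$ be contested. Let $P_j$ be the law of the $j$-prefix at $v$ under $q_v^K$, so that $P_j(\tau)=\prod_i q_v(B_i(\tau))$. For $\tau$ in its support, define
\[
f_i(\tau,a)=\frac{q_{va}(B_i(\tau))}{q_v(B_i(\tau))}-1 .
\]
Since $q_v$ is the average of the $q_{va}$,
\begin{equation}\label{eq:centered}
-1\le f_i(\tau,a)\le K-1,\qquad \sum_a f_i(\tau,a)=0 .
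\end{equation}
If player $i$ sends message $j$, put
\[
I_j(v)=\E\,f_i(\tau,a)^2,
\]
where $\tau\sim P_j$ and $a$ is uniform and independent of $\tau$. At quiet nodes put $I_j(v)=0$.

The set $B_i(\tau)$ changes only when player $i$ speaks. So for $\tau\sim P_j$ and \emph{any} player $i$,
\begin{equation}\label{eq:lastturn}
\E\,f_i(\tau,a)^2=I_{j'}(v),\quad\text{where $j'\le j$ is the last turn of player $i$.}
\end{equation}
If the player has not yet spoken, this expectation is $0$.

\begin{lemma}\label{lem:progress}
We have $\walk{\pi}\le C\bigl(k+\walk{\delta_D}+\sum_{j=1}^D\walk{I_j}\bigr)$.
\end{lemma}

\begin{proof}
Fix a contested node $v$. We match player $i$ with action $i$. Let $\lambda_i$ be the measure $q_{vi}$ restricted to the hypotheses that blame $v\to vi$. It has total mass $\epsilon(v,i)$, and $\lambda_i\le Kq_v$. The product sets of the complete conversations $\tau$ partition $\cH^K$, so
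\begin{equation}\label{eq:product}
\pi(v)=\sum_\tau\prod_{i=1}^K\lambda_i(B_i(\tau)).
\end{equation}
The term of $\tau$ is at most $K^KP_D(\tau)$, so only the support of $P_D$ matters.

Call $\tau$ \emph{skewed} if $f_i(\tau,a)<-1/2$ for some $i$ and $a$. By Markov's inequality and \eqref{eq:lastturn}, the skewed conversations have $P_D$-measure at most $4K\sum_jI_j(v)$. They contribute at most $C\sum_jI_j(v)$ to \eqref{eq:product}.

Now suppose that $\tau$ is not skewed and recommends $b$. For every $i$,
\[
\lambda_i(B_i(\tau))\le Kq_v(B_i(\tau))\le 2Kq_{vb}(B_i(\tau)).
\]
So the term of $\tau$ is at most
\[
(2K)^{K-1}\,\lambda_b(B_b(\tau))\prod_{i\ne b}q_{vb}(B_i(\tau)).
\]
Apart from the constant, this is the probability under $q_{vb}^K$ that the conversation at $v$ is $\tau$ and that $h_b$ blames $v\to vb$. On this event, by Lemma~\ref{lem:evolve}, either some player fails to explain $v\to vb$ or the conversation changes. These events are disjoint for different $\tau$. Altogether,
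\[
\pi(v)\le C\sum_jI_j(v)+C\sum_b\bigl(\delta_D(v,b)+K\kappa(v,b)\bigr).
\]
The walk takes each edge out of $v$ with probability $1/K$. Summing along the walk and using \eqref{eq:walk} proves the lemma.
\end{proof}

\subsection{Bounding the total progress}

Set
\[
\beta=(T+2)^{-D-1},\qquad L=\log(1+1/\beta),\qquad \Lambda=(L+1)(D+1).
\]
Note that $1\le\Lambda\le C(d+2)^2\log T$.

\begin{lemma}\label{lem:budget}
We have $\sum_{j=1}^D\bigl(\walk{I_j}+\walk{\delta_j}\bigr)\le(k+1)(C\Lambda^2)^D$.
\end{lemma}

The proof uses one potential for each $j$. It is a smoothed entropy of the $j$-prefix, plus a reserve for the messages that may still change. For $u\in[0,1]$, let
\[
\varphi(u)=\int_0^u\log\frac{1+\beta}{z+\beta}\,dz .
\]
Then $\varphi(0)=0$, $0\le\varphi'\le L$, and $\varphi''(u)=-1/(u+\beta)$. For a string $\tau$ of at most $D$ messages, let $Z(\tau)$ be the number of its messages that equal $\infty$, and put
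\[
g_\tau(u)=\varphi(u)+(L+1)Z(\tau)\,u .
\]
Given a node $v$ and a finitely supported distribution $q$ on $\cH$, let $P$ be the law of the $j$-prefix at $v$ under $q^K$. Define
\[
\Psi_j(v,q)=\sum_\tau g_\tau(P(\tau)).
\]
Since $0\le g_\tau'\le\Lambda$, we have $0\le\Psi_j\le\Lambda$. A step of the walk changes both arguments of $\Psi_j$, and we treat the two changes separately.

\begin{lemma}[Changing the node]\label{lem:node}
For every edge $v\to va$,
\[
\Psi_j(va,q_{va})\le\Psi_j(v,q_{va})-\delta_j(v,a)+K\Lambda\,\kappa(v,a).
\]
\end{lemma}

\begin{proof}
Draw one tuple from $q_{va}^K$ and compare its $j$-prefixes at the two nodes. Write $\delta=\delta_j(v,a)$. Let $\kappa'\le K\kappa(v,a)$ be the probability that some member does not explain the edge.

The two prefixes differ with probability at most $\delta+\kappa'$. Since $\varphi$ is nondecreasing and $L$-Lipschitz, the sum of the $\varphi$-terms grows by at most $L(\delta+\kappa')$. By Lemma~\ref{lem:evolve}, the expectation of $Z$ grows by at most $-\delta+D\kappa'$. The total change is at most
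\[
L(\delta+\kappa')+(L+1)(-\delta+D\kappa')\le-\delta+\Lambda\kappa'.\qedhere
\]
\end{proof}

\begin{lemma}[Changing the distribution]\label{lem:dist}
For every contested node $v$,
\[
\frac1K\sum_a\Psi_j(v,q_{va})\le\Psi_j(v,q_v)-cI_j(v)+C\Lambda^2\sum_{j'<j}I_{j'}(v)+\frac CT .
\]
\end{lemma}

\begin{proof}
Write $P=P_j$, $I=I_j(v)$ and $I_<=\sum_{j'<j}I_{j'}(v)$. Under $q_{va}^K$, the $j$-prefix at $v$ lies in the support of $P$. It equals $\tau$ with probability $P(\tau)R(\tau,a)$, where
\[
R=\prod_{i=1}^K(1+f_i)\in[0,K^K].
\]
Between $P(\tau)$ and $P(\tau)R$ we have $g_\tau''\le-1/(K^KP(\tau)+\beta)$. With $c_0=1/(4K^K)$, Taylor's theorem gives
\[
g_\tau(P(\tau)R)\le g_\tau(P(\tau))+g_\tau'(P(\tau))\,P(\tau)(R-1)-c_0P(\tau)(R-1)^2+K^K\beta .
\]
Indeed, if $P(\tau)\ge\beta$, this holds without the last term. If $P(\tau)<\beta$, the last two terms have a nonnegative sum, and concavity suffices.

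Average over $a$, and sum over the at most $(T+2)^D$ prefixes. With $\tau\sim P$ and an independent uniform $a$, we obtain
\begin{equation}\label{eq:taylor}
\frac1K\sum_a\Psi_j(v,q_{va})-\Psi_j(v,q_v)\le\Lambda\,\E_\tau\bigl|\E_aR-1\bigr|-c_0\,\E(R-1)^2+\frac CT .
\end{equation}

Let $i_0$ be the sender of message $j$. Put $f=f_{i_0}$ and $w=\sum_{i\ne i_0}|f_i|$. The last turns of the other players are distinct and precede $j$. Hence \eqref{eq:lastturn} gives
\[
\E f^2=I,\qquad \E w^2\le KI_< .
\]
Expand the product $R$. Every monomial other than $1$ and $f$ has a factor $f_i$ with $i\ne i_0$, and all factors are bounded by $K$ in absolute value. Therefore
\[
\Bigl|R-1-\sum_if_i\Bigr|\le C(|f|w+w^2),\qquad |R-1-f|\le Cw .
\]
By \eqref{eq:centered}, the linear terms vanish when averaged over $a$. So the first inequality and Cauchy--Schwarz give
\[
\E_\tau\bigl|\E_aR-1\bigr|\le C\bigl(\sqrt{I\,I_<}+I_<\bigr).
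\]
The second inequality gives $(R-1)^2\ge f^2/2-Cw^2$, and so $\E(R-1)^2\ge I/2-CI_<$. Substitute both estimates into \eqref{eq:taylor}. Finally, the AM--GM inequality bounds the term in $\Lambda\sqrt{I\,I_<}$ by $c_0I/4+C\Lambda^2I_<$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
Follow $\Psi_j(v,q_v)$ along the walk. At a quiet node the distribution does not change, so only Lemma~\ref{lem:node} is needed. At a contested node we apply both lemmas. The potential stays in $[0,\Lambda]$, so summing over the $T$ steps and using \eqref{eq:walk} gives
\[
c\walk{I_j}+\walk{\delta_j}\le\Lambda+K\Lambda k+C+C\Lambda^2\sum_{j'<j}\walk{I_{j'}} .
\]
Let $W_j=k+1+\sum_{j'\le j}\bigl(\walk{I_{j'}}+\walk{\delta_{j'}}\bigr)$. The last inequality implies $W_j\le C\Lambda^2W_{j-1}$. As $W_0=k+1$, the lemma follows.
\end{proof}

\subsection{Completing the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
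By Lemmas~\ref{lem:progress} and~\ref{lem:budget}, we have $\walk{\pi}\le W$, where $W=(k+1)(C\Lambda^2)^D$ does not depend on $\eta$. Take $\eta=(W/T)^{1/K}$ in \eqref{eq:reduce}. Since $D=K(d+2)$,
\[
\Mis(\cH,T,k)\le k+2(k+1)^{1/K}T^{1-1/K}(C\Lambda^2)^{d+2}.
\]
To finish, use $k\le(k+1)^{1/K}T^{1-1/K}$ and $\Lambda\le C(d+2)^2\log T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Item 1 clearly implies Item 2. Item 3 implies Item 1 by Theorem~\ref{thm:main}.

Suppose that $\CD(\cH)\ge T$, and run any deterministic learner down a shattered tree of depth $T$. Some tuple covers the resulting branch, and one of its members blames at least $T/K$ edges. This member explains all the signals. On the sequence that it labels, the learner therefore follows the same branch and makes at least $T/K$ mistakes. So Item 2 implies Item 3.
\end{proof}

For a loss $\ell\colon A\times\cY\to[0,1]$ and $\gamma>0$, let $\CD_\gamma$ be the confusion dimension for the loss $\mathbf 1[\ell>\gamma]$.

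\begin{corollary}[Real-valued losses]\label{cor:real}
The optimal deterministic cumulative loss on realizable sequences is $o(T)$ if and only if $\CD_\gamma(\cH)<\infty$ for every $\gamma>0$.
\end{corollary}

\begin{proof}
We have $\gamma\mathbf 1[\ell>\gamma]\le\ell\le\gamma+\mathbf 1[\ell>\gamma]$. By Theorem~\ref{thm:char}, the optimal loss is at least $\gamma T/K$ if $\CD_\gamma(\cH)=\infty$, and at most $\gamma T+o(T)$ otherwise.
\end{proof}

\begin{remark}
The learner in Theorem~\ref{thm:main} is given $k$, and this is necessary. Consider apple tasting with the two constant hypotheses. Suppose that a learner predicts $1$ in $m$ rounds of the all-$0$ sequence. Change the labels of all other rounds to $1$. The new sequence is $m$-realizable, and the learner errs in every round of it. So no single deterministic learner has $\sqrt{(k+1)T}\operatorname{polylog}T$ mistakes for all $k$. In particular, the statement about unknown $k$ in Section~6 of the October 2024 version of \cite{CM24} cannot hold as written. The bounds of that paper for known $k$ are unaffected.
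\end{remark}

\section{Classes with a prescribed exponent}

This section proves Theorem~\ref{thm:exponents}. We work in the $K$-armed bandit model. Let $\mathbf 0$ be the zero reward vector. Let $z^a$ have reward $0$ at arm $a$ and reward $1$ at every other arm. All our classes are contained in
\[
\cH_{\mathrm{all}}=\bigcup_{a\in A}\{\mathbf 0,z^a\}^{\cX}.
\]

\subsection{Randomized learning and the linear rate}

In $\cH_{\mathrm{all}}$, an arm that has once paid $1$ is correct forever. A randomized learner can play uniformly until it is paid, and then keep that arm. Each round with a nonzero outcome ends the random play with probability $1-1/K$, and is a mistake otherwise. The expected number of mistakes is thus at most $1/(K-1)\le1$.

Now let $\cX$ be infinite. Show a deterministic learner $T$ distinct instances, and always pay $0$. Some arm $a$ is played at least $T/K$ times. Assigning $z^a$ to those rounds and $\mathbf 0$ to the others proves that $\Mis(\cH_{\mathrm{all}},T)\ge T/K$. This settles the case $\alpha=1$.

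This example also shows that both uses of the number $K$ in Theorem~\ref{thm:char} are sharp. Cycling through the arms makes at most $\lceil T/K\rceil$ mistakes. And a branch that uses all $K$ actions cannot be covered by fewer than $K$ hypotheses, so shorter tuples would assign this class a finite dimension.

\subsection{Classes from hypergraphs}

Let $E\subseteq U_1\times\dots\times U_K$ be a $K$-partite hypergraph, and take its edges as instances. The class $\cH_E$ contains, for each $a\in A$ and $u\in U_a$, all functions that take values in $\{\mathbf 0,z^a\}$ on the edges through $u$ and equal $\mathbf 0$ elsewhere. A hypergraph with one edge gives mistake bound $1$, which settles $\alpha=0$. For the other exponents we use the following routine construction.

\begin{lemma}\label{lem:hypergraph}
For every $\theta\in(1,K]$ there is a constant $B$ with the following property. For all large $s$, there is a $K$-partite hypergraph with parts of size $s$ and at least $s^\theta/2$ edges, in which every set of $n$ vertices spans at most $Bn^\theta$ edges.
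\end{lemma}

\begin{proof}
For $\theta=K$, take the complete $K$-partite hypergraph. For $\theta<K$, keep each of its edges independently with probability $s^{\theta-K}$. There are at least $s^\theta/2$ edges with probability tending to $1$.

Let $B=\max\{10,1/(K-\theta)\}$. Fix $1\le n\le Ks$ and put $\rho=n/(Ks)$. A set of $n$ vertices spans, in expectation, at most $(n/K)^Ks^{\theta-K}\le\rho^{K-\theta}n^\theta$ edges. By Chernoff's bound, it spans more than $Bn^\theta$ edges with probability at most
\[
(e\rho^{K-\theta}/B)^{Bn^\theta}\le\bigl((e/B)^B\rho\bigr)^n .
\]
There are at most $(e/\rho)^n$ such sets. The total failure probability is at most $\sum_{n\ge1}\bigl(e(e/B)^B\bigr)^n<1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponents}]
It remains to treat $0<\alpha\le1-1/K$. Put $\theta=1/(1-\alpha)$. Let $E$ be the disjoint union of the hypergraphs of Lemma~\ref{lem:hypergraph}, over all large $s$. Since $\theta>1$, every $n$ vertices of $E$ still span at most $Bn^\theta$ edges. When an edge appears for the first time and the learner plays $a$, we add $1$ to the \emph{load} of its vertex in $U_a$.

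For the lower bound, take $s=\lfloor T^{1/\theta}\rfloor$. Show $\lceil s^\theta/2\rceil$ distinct edges of the hypergraph with parts of size $s$, always paying $0$. Some vertex $u\in U_a$ receives load at least $s^{\theta-1}/(2K)=\Omega(T^\alpha)$. Consider the hypothesis that equals $z^a$ on exactly the edges that loaded $u$. It is consistent with the payments, and all these rounds are mistakes. Label any remaining rounds by the same hypothesis.

For the upper bound, the learner keeps an arm forever once that arm pays $1$. Until then, it plays as follows. On a new edge $x$, it plays the arm $b$ whose vertex has the least load. If the reward is $0$, then $h^\star(x)\in\{\mathbf 0,z^b\}$, so on later appearances of $x$ it safely plays another arm. The number of mistakes is at most the maximum load.

We bound this load by the usual level argument for greedy assignment \cite{ANR95}. Let $m_j$ be the number of edges assigned to a vertex whose load was already at least $j$. Then $m_0\le T$, and for $j\ge1$ exactly $m_{j-1}-m_j$ vertices ever reach load $j$. By the greedy rule, these vertices span all the edges counted by $m_j$. Hence
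\[
m_{j-1}-m_j\ge(m_j/B)^{1-\alpha}.
\]
So the sequence $(m_j)$ spends $O(2^{i\alpha})$ steps in each interval $[2^i,2^{i+1})$. Summing over $2^i\le T$, it reaches $0$ within $O(T^\alpha)$ steps. The maximum load is therefore $O(T^\alpha)$.
\end{proof}

\section{Dichotomy of feedback models}

This section proves Theorem~\ref{thm:dichotomy}. Throughout, $\cY$ is finite.

\subsection{Models with no deceptive set}

Here the approach of \cite{CM24} does extend. We cover the class by experts as in \cite{BPS09}, and increase an expert's weight whenever the learner may have erred if that expert is right. Our experts advise actions and do not predict outcomes.

\begin{lemma}\label{lem:experts}
Suppose that there is no deceptive set. Suppose also that $n\ge2$ experts each advise an action in every round, and that one of them is always correct. Then some deterministic learner makes $O(\sqrt{KT\log n})$ mistakes.
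\end{lemma}

\begin{proof}
Let $\xi=\sqrt{\log n/(KT)}$. We may assume that $\xi\le1/K$, since otherwise $T\le\sqrt{KT\log n}$. Give each expert weight $1$. In each round, let $J$ be the set of actions advised by at least a $\xi$-fraction of the total weight. This set is nonempty.

Let $Y(j,a,\sigma)$ be the set of outcomes $y$ with $\Phi(a,y)=\sigma$ for which $j$ is correct. As $J$ is not deceptive, there is an action $a$ such that every signal $\sigma$ satisfies one of the following:
\begin{enumerate}[(i)]
\item $Y(j,a,\sigma)=\emptyset$ for some $j\in J$;
\item $a$ is correct for every outcome in $\bigcup_{j\in J}Y(j,a,\sigma)$.
\end{enumerate}
Play $a$ and observe $\sigma$. For every action $j$, multiply the weight of each expert that advised $j$ by
\[
\max_{y\in Y(j,a,\sigma)}(1+\xi)^{\ell(a,y)},
\]
where the empty maximum is $0$.

The total weight is multiplied by at most $(1-\xi)(1+\xi)$ in case (i), and by at most $1+K\xi^2$ in case (ii). After $M$ mistakes, the correct expert has weight at least $(1+\xi)^M$. Thus $M\log(1+\xi)\le\log n+K\xi^2T$, which gives the bound.
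\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}, Item 1]
Let $d$ be the confusion dimension of $\cH$ in the full-information version of the model. In this proof, $\rec$ also refers to that version.

Suppose that $d=\infty$. Take a uniformly random branch of a shattered tree of depth $T$, and use its signals as the outcomes. The resulting sequence is realizable. In each round, the learner's action equals the next action of the branch with probability $1/K$, and in that case it is a mistake. So even a randomized full-information learner fails.

Suppose that $d<\infty$. Then every outcome $h(x)$ has a correct action, since otherwise repeating $x$ would give shattered trees of all depths. Define one expert for each list of at most $d$ rounds, together with a guessed outcome for each listed round. There are at most $(T|\cY|+1)^d$ experts.

An expert maintains a set $V$, initially $\cH^K$. In an unlisted round it advises $\rec(V,x_t)$. In a listed round with guess $y$, it advises an action that is correct for $y$, and replaces $V$ by $V|_{(x_t,\rec(V,x_t),y)}$. If these instructions cannot be followed, it advises action $1$.

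Consider the expert that lists exactly the rounds in which $\rec(V,x_t)$ is a mistake, and guesses their outcomes correctly. Its set always contains $(h^\star,\dots,h^\star)$, so by Lemma~\ref{lem:rec} its list has length at most $d$. This expert is always correct. Lemma~\ref{lem:experts} now gives
\[
\Mis(\cH,T)=O\Bigl(\sqrt{K(d+1)\,T\log(T|\cY|+1)}\Bigr).
\]
Hence all three notions of learnability are equivalent to $d<\infty$.
\end{proof}

\subsection{Models with a deceptive set}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}, Item 2]
Let $J$ be deceptive, with outcomes $y_{j,a}$. Let $\cX$ be the set of finite strings over $A$. For $j\in J$ and $\omega\in\cX$, define
\[
h_{j,\omega}(v)=\begin{cases}
y_{j,a}&\text{if $va$ is a prefix of $\omega$, where $a\in A$},\\
y_{j,1}&\text{if $v$ is not a proper prefix of $\omega$}.
\end{cases}
\]
Put $\cH_j=\{h_{j,\omega}:\omega\in\cX\}$ and $\cH=\bigcup_{j\in J}\cH_j$.

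Consider the feedback tree, of any depth, in which $x_v=v$ and $\sigma_{v,a}$ is the common signal of the outcomes $y_{j,a}$ under $a$. Its branch $\omega$ is covered by $(h_{j,\omega})_{j\in J}$, padded to length $K$ by repetition. So $\CD(\cH)=\infty$, and $\Mis(\cH,T)\ge T/K$ by Theorem~\ref{thm:char}.

The randomized learner relies on two facts. First, action $j$ is correct for all values of all members of $\cH_j$. Second, $\cH_j$ has at most $KT+1$ restrictions to any $T$ instances. Indeed, a restriction is determined by the longest prefix $va$ of $\omega$, if there is one, such that $v$ is among the instances.

In each round, with probability $\gamma$, the learner plays a uniform action. Otherwise it plays the least $j\in J$ such that some member of $\cH_j$ explains all records so far.

Fix a realizable sequence, and let $m=\lceil(K/\gamma)\log(KT(KT+1))\rceil$. In a round where $j$ is a mistake, every $h\in\cH_j$ differs from the true outcome. By observability, the uniform play refutes $h$ in such a round with probability at least $\gamma/K$, independently across rounds. Take a union bound over all $j$ and all restrictions. With probability at least $1-1/T$, each $\cH_j$ is completely refuted once there have been $m$ rounds in which $j$ is a mistake. So the expected number of mistakes is at most $\gamma T+Km+1$. Taking $\gamma=\sqrt{(\log T)/T}$ completes the proof.
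\end{proof}

\section{Future work}

\paragraph{Randomized learners.}
Theorem~\ref{thm:dichotomy} tells us in which models randomness helps, but not which additional classes it makes learnable. Is there a dimension that characterizes randomized learnability in every finite model? Does it come with a polynomial gap?

\paragraph{Lower-order terms.}
Theorem~\ref{thm:main} loses a factor $(\log T)^{O(d)}$, whereas the sharp factor for apple tasting is $\sqrt{d\log T}$ \cite{CM24}. We do not know whether the power of the logarithm must grow with $d$. We also do not know the optimal dependence on $k$ when $K\ge3$.

\paragraph{An explicit learner.}
The learner behind Theorem~\ref{thm:main} is the minimax strategy. It would be useful to turn the potentials $\Psi_j$ into a direct prediction rule.

\begin{thebibliography}{BFPRS14}

\bibitem[ABMS20]{ABMS20} N.~Alon, A.~Beimel, S.~Moran, and U.~Stemmer. Closure properties for private classification and online prediction. In \emph{COLT}, 2020.

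\bibitem[ACDK15]{ACDK15} N.~Alon, N.~Cesa-Bianchi, O.~Dekel, and T.~Koren. Online learning with feedback graphs: Beyond bandits. In \emph{COLT}, 2015.

\bibitem[ANR95]{ANR95} Y.~Azar, J.~Naor, and R.~Rom. The competitiveness of on-line assignments. \emph{Journal of Algorithms}, 18(2), 1995.

\bibitem[BFPRS14]{BFPRS14} G.~Bart\'ok, D.~P. Foster, D.~P\'al, A.~Rakhlin, and C.~Szepesv\'ari. Partial monitoring: classification, regret bounds, and algorithms. \emph{Mathematics of Operations Research}, 39(4), 2014.

\bibitem[BPS09]{BPS09} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.

\bibitem[CM24]{CM24} Z.~Chase and I.~Mehalel. Deterministic apple tasting. arXiv:2410.10404, 2024.

\bibitem[DPR26]{DPR26} T.~Devale, R.~Phillips, and A.~Ramaswami. Self-directed apple tasting. arXiv:2611.06677, 2026.

\bibitem[DSBS15]{DSBS15} A.~Daniely, S.~Sabato, S.~Ben-David, and S.~Shalev-Shwartz. Multiclass learnability and the ERM principle. \emph{Journal of Machine Learning Research}, 16, 2015.

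\bibitem[FHMM24]{FHMM24} Y.~Filmus, S.~Hanneke, I.~Mehalel, and S.~Moran. Bandit-feedback online multiclass classification: Variants and tradeoffs. arXiv:2402.07453, 2024.

\bibitem[HLL00]{HLL00} D.~P. Helmbold, N.~Littlestone, and P.~M. Long. Apple tasting. \emph{Information and Computation}, 161(2), 2000.

\bibitem[KN97]{KN97} E.~Kushilevitz and N.~Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.

\bibitem[KWS18]{KWS18} A.~Krishnamurthy, Z.~S. Wu, and V.~Syrgkanis. Semiparametric contextual bandits. In \emph{ICML}, 2018.

\bibitem[Lit88]{Lit88} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.

\bibitem[LS19]{LS19} T.~Lattimore and C.~Szepesv\'ari. An information-theoretic approach to minimax regret in partial monitoring. In \emph{COLT}, 2019.

\bibitem[RSRT24]{RSRT24} V.~Raman, U.~Subedi, A.~Raman, and A.~Tewari. Apple tasting: Combinatorial dimensions and minimax rates. In \emph{COLT}, 2024.

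\bibitem[RST24]{RST24} V.~Raman, U.~Subedi, and A.~Tewari. Online learning with set-valued feedback. In \emph{COLT}, 2024.

\bibitem[RV16]{RV16} D.~Russo and B.~Van Roy. An information-theoretic analysis of Thompson sampling. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[SFLT26]{SFLT26} S.~Shao, C.~Fang, Z.~Lin, and D.~Tao. Partial feedback online learning. arXiv:2601.21462, 2026.

\end{thebibliography}
\end{document}
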